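# Short Proofs of Convergence and Cost Bounds for Inexact Inverse Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reprove the two principal theorems of Berns-Müller, Graham and Spence on inexact inverse iteration for a simple eigenvalue of a real symmetric matrix, with shifts within half the spectral gap of that eigenvalue. The first gives convergence of order $\alpha+\beta$, from a good enough start, when the shift error and the inner tolerance are of orders $\alpha$ and $\beta$ in the error angle ($0\le\beta\le1$, $\alpha+\beta\ge1$). The second bounds the number of preconditioned MINRES steps for an extreme eigenvalue, under their conditions on the tolerance. It covers both the standard right hand side and, with Rayleigh quotient shifts, that of Simoncini and Eldén.

For the first theorem we only streamline the known argument. For the second, one elementary residual bound replaces the perturbation analysis of the preconditioned matrix. It also removes a spectral hypothesis and gives an explicit constant.

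**AMS subject classification:** 65F15, 65F10

**Keywords:** Inexact inverse iteration, Rayleigh quotient shifts, MINRES, preconditioning

## 1 Introduction

Let $A$ be a real symmetric matrix and suppose that a simple eigenpair of

$$Av=\lambda v \tag{1}$$

is wanted. Each step of inverse iteration calls for the solution of a system

$$(A-\sigma I)y=f, \tag{2}$$

where $f$ is usually the current approximate eigenvector. If (2) is itself solved iteratively, one wants to know how fast the outer iteration converges and how many inner steps it consumes. Berns-Müller, Graham and Spence [1] answer the first question in their Theorem 2.2, of which their Theorem 2.1 is a special case. They answer the second in their Theorem 3.2, which draws on both halves of their paper.

One step bounds for the outer iteration go back to Smit and Paardekooper [9] and, for nonsymmetric problems, Golub and Ye [4]. Jia [6, Theorem 2] gives a compact derivation for Rayleigh quotient shifts. Simoncini and Eldén [8] proposed changing the right hand side of (2) so that, after preconditioning, it is an approximate eigenvector of the preconditioned matrix. The tuned preconditioners studied by Freitag and Spence [3] and Xue and Elman [10] serve the same end. The analyses of the inner iteration known to us resolve the right hand side along the eigenvectors of the preconditioned matrix, and must then relate these eigenvectors to those of $A$. The closest to ours is that of Freitag, Kürschner and Pestana [2], whose GMRES bound weights the $j$th component by $1-\mu_j/\mu_1$, where the $\mu_j$ are the eigenvalues of the system matrix.

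Section 2 treats the outer iteration. The existing proofs are already short, and we claim no new idea there. Working with two seminorms merely removes the normalisations, auxiliary unit vectors and restricted inverse used in [1].

The real simplification is in Section 3. We bound the weight above by $2\|B^{-1}\|\,|\mu_j|$, where $B$ is the preconditioned matrix. The MINRES residual for $Bz=b$ is then controlled by $\|B^{-1}\|\,\|Bb\|$, and both factors can be read off from the definition of $B$. We are not aware of an earlier use of this step. It makes three parts of the original proof unnecessary:

- the estimates for the projected right hand side [1, Lemma 3.1], which need eigenvector perturbation theory in the Simoncini–Eldén case;
- the comparison of the small eigenvalue of $B$ with that of $A-\sigma I$, which is assumed in [1, (60)] and verified in [1, §3.1] for two classes of preconditioner;
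- the intermediate iteration counts in [1, Lemma 3.3 and Corollary 3.2].

No result of [1] is used in our proofs. References to its statements and equations follow the preprint version.

## 2 Inexact Inverse Iteration

### 2.1 Preliminaries

All norms are Euclidean or spectral. Let $A$ have order $n\ge2$, eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$, with $\lambda_1$ simple. Put

$$g=\min_{j\ge2}|\lambda_j-\lambda_1|,\qquad D=\max_{j\ge 2}|\lambda_j-\lambda_1|.$$

As in [1, (4)], every shift is assumed to satisfy

$$0<\delta:=|\lambda_1-\sigma|<g/2. \tag{3}$$

Hence $|\lambda_j-\sigma|\ge g/2$ for $j\ge2$, and $\|A-\sigma I\|\le 2D$.

For any vector $w$ define

$$c(w)=|v_1^Tw|,\qquad s(w)=\Big(\sum_{j\ge2}(v_j^Tw)^2\Big)^{1/2},\qquad t(w)=\frac{s(w)}{c(w)}.$$

Both $c$ and $s$ are seminorms bounded by $\|w\|$. The quotient $t(w)$ is the tangent of the angle between $w$ and $\operatorname{span}\{v_1\}$, and is unchanged by scaling.

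Fix a symmetric positive definite preconditioner $P$, and write $\kappa(P)=\|P\|\|P^{-1}\|$. The following scheme contains both algorithms of [1].

> **Algorithm 1.** Start from a unit vector $x_0$ with $c(x_0)>0$. For $i=0,1,\dots$:
>
> 1. Select a shift $\sigma_i$ and a tolerance $\tau_i\ge0$.
> 2. Take $f_i=x_i$ (*standard form*) or $f_i=Px_i$ (*Simoncini–Eldén form*).
> 3. Find $y_i$ with $\|f_i-(A-\sigma_iI)y_i\|\le\varepsilon_i:=\tau_i\|f_i\|$.
> 4. Set $x_{i+1}=y_i/\|y_i\|$.

We write $c_i,s_i,t_i$ for $c(x_i),s(x_i),t(x_i)$, and $\delta_i=|\lambda_1-\sigma_i|$. If $\sigma_i$ is the Rayleigh quotient $x_i^TAx_i$, then

$$\delta_i\le Ds_i^2,\qquad \|(A-\sigma_iI)x_i\|\le\|(A-\lambda_1I)x_i\|\le Ds_i. \tag{4}$$

These follow by expanding $x_i$ in the $v_j$ and recalling that the Rayleigh quotient minimises $\|(A-\sigma I)x_i\|$ over $\sigma$.

### 2.2 Convergence Theory

The one step bound below is that of [9] and [1, Lemma 2.1], for a general right hand side.

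**Lemma 2.1.** *If $\|f-(A-\sigma I)y\|\le\varepsilon<c(f)$, then $c(y)>0$ and*

$$t(y)\le\frac{2\delta}{g}\,\frac{s(f)+\varepsilon}{c(f)-\varepsilon}. \tag{5}$$

**Proof.** The vector $z=(A-\sigma I)y$ has coordinates $v_j^Tz=(\lambda_j-\sigma)v_j^Ty$. Therefore

$$\delta\,c(y)=c(z)\ge c(f)-\varepsilon,\qquad \tfrac g2\,s(y)\le s(z)\le s(f)+\varepsilon .$$

Divide the second relation by the first. $\square$

**Theorem 2.2** ([1, Theorem 2.2]). *Apply Algorithm 1 in standard form, with shifts satisfying (3). Suppose that*

$$\delta_i\le C_1s_i^\alpha,\qquad \tau_i\le\min\{C_2s_i^\beta,\;C_3c_i\},$$

*where $0\le\beta\le1$, $\alpha+\beta\ge1$ and $0\le C_3<1$. Put*

$$C_0=\frac{2C_1(1+C_2)}{g(1-C_3)},\qquad C_4=C_0\,s_0^{\alpha+\beta-1}.$$

*If $C_4<1$, then $t_{i+1}\le C_4t_i$ and $t_{i+1}\le C_0t_i^{\alpha+\beta}$ for all $i$. In particular $t_i\to0$, with order at least $\alpha+\beta$.*

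**Proof.** Suppose inductively that $c_i>0$ and $s_i\le s_0$. Since $s_i\le s_i^\beta$, Lemma 2.1 gives $c_{i+1}>0$ and

$$t_{i+1}\le\frac{2C_1s_i^\alpha}{g}\,\frac{(1+C_2)s_i^\beta}{(1-C_3)c_i}=C_0\,s_i^{\alpha+\beta-1}\,t_i .$$

The two bounds follow from $s_i\le s_0$ and $s_i\le t_i$ respectively. The first implies $s_{i+1}\le s_i$, which completes the induction. $\square$

In [1] the constant contains $|\lambda_2-\lambda_1|$ instead of $g$, where $\lambda_2$ is the eigenvalue second nearest to the shift. The proof covers this version too. It uses $g$ only through $|\lambda_j-\sigma|\ge g/2$ for $j\ge2$, and (3) gives $|\lambda_j-\sigma|\ge|\lambda_2-\sigma|\ge|\lambda_2-\lambda_1|/2$.

### 2.3 Rayleigh Quotient Shifts

The same lemma yields the other two convergence theorems of [1].

**Corollary 2.3** ([1, Theorems 2.1 and 2.3]). *Let the shifts be Rayleigh quotients, none equal to $\lambda_1$, and let $t_0$ be sufficiently small.*

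*(a) In standard form, if $\tau_i\le C_2s_i$, the convergence is at least cubic.*

*(b) In either form, if $\varepsilon_i\le C_3\,c(f_i)$ with a constant $C_3<1$, the convergence is at least quadratic.*

**Proof.** For $x_i$ in a small neighbourhood of $\pm v_1$, (4) implies (3), and we can bound the last quotient in (5). In case (a) it is at most $2(1+C_2)t_i$ once $C_2s_i\le c_i/2$. In case (b) it is at most $2\|f_i\|/((1-C_3)c(f_i))$, which is bounded near $\pm v_1$ because $v_1^Tv_1$ and $v_1^TPv_1$ are positive.

Since $\delta_i\le Dt_i^2$, we obtain $t_{i+1}\le Kt_i^3$ in case (a) and $t_{i+1}\le Kt_i^2$ in case (b), for a constant $K$. If $t_0$ is small enough, the $t_i$ decrease and the iterates stay in the neighbourhood. $\square$

## 3 The Iterative Solver

We need two standard facts, for which see [5, §3.1] and [7].

- The $k$th MINRES iterate $z_k$ for a nonsingular symmetric system $Bz=b$, with $z_0=0$, satisfies
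$$\|b-Bz_k\|=\min\{\|p(B)b\|:\ \deg p\le k,\ p(0)=1\}.$$
- If $0<a\le a'$ and $m\ge0$, there is a polynomial $p$ of degree at most $m$ with $p(0)=1$ and
$$|p|\le 2\left(\frac{\sqrt{a'/a}-1}{\sqrt{a'/a}+1}\right)^{m}\quad\text{on }[a,a'].$$
This is the Chebyshev bound. By reflection it also holds on $[-a',-a]$.

Call $q\in(0,1)$ *admissible* for $B$ if the eigenvalues of $B$ can be numbered so that $\mu_2,\dots,\mu_n$ have one sign and

$$q\ge\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1},\qquad \kappa_1=\frac{\max_{j\ge2}|\mu_j|}{\min_{j\ge2}|\mu_j|}. \tag{6}$$

The lower bound in (6) is the rate $q_e$ of [1]. It does not involve $\mu_1$, which may be arbitrarily close to zero.

**Lemma 3.1.** *If $B$ is symmetric and nonsingular and $q$ is admissible for $B$, then for all $k\ge0$*

$$\|b-Bz_k\|\le4q^{k-1}\,\|B^{-1}\|\,\|Bb\|. \tag{7}$$

**Proof.** For $k=0$ use $b=B^{-1}Bb$. For $k\ge1$ choose $p$ of degree at most $k-1$ with $p(0)=1$ and $|p(\mu_j)|\le2q^{k-1}$ for $j\ge2$. As usual, we test with the polynomial $(1-\xi/\mu_1)p(\xi)$, which vanishes at $\mu_1$. At any other eigenvalue $\mu_j$ its modulus is

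$$\Big|\frac1{\mu_j}-\frac1{\mu_1}\Big|\,|p(\mu_j)|\,|\mu_j|\le4q^{k-1}\|B^{-1}\|\,|\mu_j| .$$

Expanding $b$ in orthonormal eigenvectors of $B$ gives (7). $\square$

### 3.1 Inner Iterations for Preconditioned MINRES

Write $P=LL^T$. Preconditioned MINRES for (2) is MINRES for

$$B=L^{-1}(A-\sigma I)L^{-T},\qquad b=L^{-1}f.$$

Its iterates are $L^{-T}z_k$, and their residuals in (2) are $r_k=L(b-Bz_k)$. By definition,

$$B^{-1}=L^T(A-\sigma I)^{-1}L,\qquad Bb=L^{-1}(A-\sigma I)P^{-1}f .$$

Thus $\|B^{-1}\|\le\|P\|/\delta$. Since $\|L\|\|L^{-1}\|=\kappa(P)^{1/2}$, Lemma 3.1 gives

$$\delta\,\|r_k\|\le4\,\kappa(P)^{1/2}\,q^{k-1}\,\|P\|\,\|(A-\sigma I)P^{-1}f\|. \tag{8}$$

The factor $\delta$ on the left is the one that appears in (5). This is why the near singularity of (2) will drop out of the cost.

If $\lambda_1$ is an extreme eigenvalue, one $q$ is admissible for all shifts satisfying (3). To see this, suppose $\lambda_1$ is the smallest eigenvalue, replacing $A$ by $-A$ if necessary. For $w=L^Tu$ with $u\perp v_1$,

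$$w^TBw=u^T(A-\sigma I)u\ge\frac g2\|u\|^2\ge\frac{g}{2\|P\|}\|w\|^2 .$$

These $w$ form a hyperplane, so by the Courant–Fischer theorem at most one eigenvalue of $B$ lies below $g/(2\|P\|)$. As $\|B\|\le2D\|P^{-1}\|$, we get $\kappa_1\le4\kappa(P)D/g$, whatever the shift.

### 3.2 A Posteriori Bounds

Let step 3 of Algorithm 1 be carried out by preconditioned MINRES, started at zero. Let $k_i$ be the first $k$ for which $\|r_k\|\le\varepsilon_i$. It exists because $r_n=0$. We suppose that the $t_i$ under consideration are nonzero, since otherwise the eigenvector has been found. The idea of combining the stopping rule with the outer bound is taken from [1, §3.4].

**Theorem 3.2** ([1, Theorem 3.2]). *Let the shifts satisfy (3), and let $q$ be admissible for the preconditioned matrix at each outer step. (Such a $q$ exists if $\lambda_1$ is extreme.) With $C_5$ as specified below, put*

$$C=16\,C_5\,\kappa(P)^{3/2}\,D/g .$$

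*(a) (Standard form.) Suppose that $\tau_i<c_i$ and $(s_i+\tau_i)/(c_i-\tau_i)\le C_5\tau_i$ for all $i$. Then*

$$k_i\le2+\frac{\log C+\log(1/t_{i+1})}{\log(1/q)},\qquad
\sum_{i=0}^{N-1}k_i\le2N+\frac{N\log C+\sum_{i=0}^{N-1}\log(1/t_{i+1})}{\log(1/q)} .$$

*(b) (Simoncini–Eldén form.) Suppose that the shifts are Rayleigh quotients, that $\tau_i=\tau>0$ is fixed, and that $\tau\|Px_i\|\le C_3\,c(Px_i)$ for all $i$, with $C_3<1$. Put $C_5=C_3(1+\tau)/((1-C_3)\tau^2)$, and define $\gamma$ by $t_N=10^{-\gamma}t_0$. Then*

$$k_i\le2+\frac{\log C+\log(t_i/t_{i+1})}{\log(1/q)},\qquad
\sum_{i=0}^{N-1}k_i\le2N+\frac{N\log C+\gamma\log10}{\log(1/q)} .$$

**Proof.** In both cases $\varepsilon_i<c(f_i)$ and

$$\frac{s(f_i)+\varepsilon_i}{c(f_i)-\varepsilon_i}\le C_5\tau_i .$$

In (a) this is the hypothesis. In (b) the numerator is at most $(1+\tau)\varepsilon_i/\tau$ and the denominator is at least $(1-C_3)\varepsilon_i/C_3$.

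Since $\|r_0\|=\|f_i\|>\varepsilon_i$, we have $k_i\ge1$. The stopping test failed at step $k_i-1$, so $\tau_i<\|r_{k_i-1}\|/\|f_i\|$. Now (5) and (8) give

$$t_{i+1}\le\frac{2C_5}{g}\,\frac{\delta_i\|r_{k_i-1}\|}{\|f_i\|}
\le\frac{8C_5\,\kappa(P)^{1/2}}{g}\;q^{k_i-2}\;\frac{\|P\|\,\|(A-\sigma_iI)P^{-1}f_i\|}{\|f_i\|}.$$

If $f_i=x_i$, the last quotient is at most $2D\kappa(P)$. If $f_i=Px_i$, the preconditioner cancels in $P^{-1}f_i$. Then (4) and $\|Px_i\|\ge1/\|P^{-1}\|$ bound the quotient by $D\kappa(P)s_i$. Hence

$$t_{i+1}\le Cq^{k_i-2}\ \text{ in case (a)},\qquad t_{i+1}\le Cq^{k_i-2}\,t_i\ \text{ in case (b)}.$$

Take logarithms and sum over $i$. In case (b) the sum telescopes to $\log(t_0/t_N)=\gamma\log10$. $\square$

We close by checking the statement against the original.

*Hypotheses.* The condition in (a) is [1, (12) and (80)], under which the original theorem is derived. The condition in (b) is [1, (40)]; the tolerance must be positive there too, since [1, (76)] divides by it. As in the summation leading to [1, (90)], $\gamma$ measures the reduction actually achieved. We assume neither convergence of the outer iteration nor the spectral hypothesis [1, (60)].

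*Rate.* Any common upper bound $q\in(0,1)$ for the rates $q_e$ may be used. Since $C$ does not depend on $q$, the bounds on a single $k_i$ also hold with any $q$ admissible at that step alone.

*Constants.* The leading term in [1, (89)] is $1$ rather than $2$, and this form follows on replacing $C$ by $C/q$. The step-dependent constant [1, (86)] can be smaller than our uniform one, but the same proof recovers it when $k_i\ge2$. It suffices to bound $|1-\mu_j/\mu_1|$ by its maximum over $j$ in Lemma 3.1, and to keep $\min_{j\ge2}|\lambda_j-\sigma|$ in place of $g/2$ in Lemma 2.1.
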